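# Explicit Binary Codes for Coded Computing: Exactly MDS from Rate 5/6, Polylogarithmic Overhead for Random Stragglers at Every Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded distributed computing with generator matrices whose entries are $0$ and $1$ and whose arithmetic is over the reals. Such codes are usually viewed as a cheap but sub-optimal substitute for maximum distance separable (MDS) codes. For every rate $R\in[5/6,1)$ and all large $n$, we construct explicit binary codes of length $n$ and rate $R+o(1)$ that are exactly MDS. For every $R\in(0,5/6)$, we construct explicit binary codes of dimension $k=(R+o(1))n$ that are decodable with high probability from $k+O(\log^4 n)$ results when the stragglers are random. Appending $O(\log^4 n)$ random binary rows brings the overhead to zero with probability $1-o(1)$. All of these codes can be encoded and decoded in quasi-linear time, counted in bit operations, provided that the data are integers and the nodes compute exactly. The constructions rest on a Reed–Solomon code over a prime field that has a basis of $0/1$ vectors.

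## I. Introduction

A coded computing system splits a linear job into $k$ tasks, sends linear combinations of the tasks to $n$ nodes, and finishes once the results received determine the output [1]. Slow nodes, called *stragglers*, play the role of erasures. An MDS code needs only the first $k$ results and therefore minimizes the average execution time.

Jamali, Soleymani, and Mahdavifar [2] proposed using binary generator matrices over the reals, so that each encoded task is a plain sum of tasks. They proved that random binary codes, with rank measured over $\mathbb F_2$, have a normalized execution-time gap to MDS codes between $\Omega(1/n)$ and $O(\log n/n)$. Looking for explicit constructions and cheap decoders, they turned to polar and Reed–Muller (RM) codes; see also [3], [4]. Their work leaves open whether a binary code can be explicit, fast to decode, and as good as an MDS code at the same time.

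The literature offers these properties separately. Call the number of results needed beyond $k$ the *overhead*. LT codes [5] and large-kernel polar codes [6] have quasi-linear decoders, with proved overheads $n^{1/2+o(1)}$ and $n^{1/2+\varepsilon}$, respectively. RM codes were recently shown to have scaling exponent two [7], and tensor products of codes were shown to achieve erasure capacity [8]. The results of [7], and the product theorem of [8], concern optimal decoding.

Real MDS matrices with small integer entries have been studied in sparse recovery [9], [10]. Random constructions give bounded entries at every fixed rate [11], and Tikhomirov's singularity estimate [12] with a union bound gives binary MDS matrices at rates above about $0.773$. These arguments identify no particular matrix and provide no fast decoder. The explicit matrices of [10] are Vandermonde matrices modulo a prime, and their entries grow with $n$. Karingula and Lovett [11] ask for explicit integer MDS matrices of constant rate over a constant alphabet, and for efficient decoders.

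In this work, we exhibit a polynomial of degree $5(p-1)/6$ over $\mathbb F_p$ that takes only the values $0$ and $1$ on $\mathbb F_p^*$ (see Lemma 1). From it we obtain explicit binary MDS codes (see Theorem 3), whose execution-time gap is zero at rates from $5/6$ upward (see Corollary 4). On integer data they correct stragglers and faulty results up to the Singleton bound in quasi-linear time (see Theorem 6). This answers both questions of [11] for the alphabet $\{0,1\}$ in this range of rates.

For lower rates and random stragglers, we take the Kronecker product of such a code with a matrix of logarithmic size. The product is explicit, keeps a quasi-linear decoder (see Proposition 8), and has overhead $O(\log^4 n)$ (see Theorem 10). With a few random rows added, its gap is at most $n^{-3/2+o(1)}$ (see Corollary 11). To our knowledge, no binary code in the literature has been proved to combine quasi-linear decoding time with overhead $o(\sqrt n)$. Our codes rely on integer arithmetic, and we make no claim about them over $\mathbb F_2$.

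## II. System Model

We use the model of [2]. The run times of the $n$ nodes are independent, with distribution function $1-\exp(-\mu(k\tau-1))$ for $\tau\ge 1/k$. The results therefore arrive in uniformly random order. The coordinates of the task outputs are decoded separately, so we regard the outputs as one row vector $x\in\mathbb R^k$. Given a generator matrix $G\in\{0,1\}^{k\times n}$, node $j$ returns $(xG)_j$.

Let $G_S$ be the submatrix formed by the columns in $S$. The results in $S$ determine $x$ exactly when $G_S$ has real rank $k$. The matrix $G$ is *MDS* if this holds whenever $|S|=k$. For a prime $p$, call $S$ *$p$-decodable* if $G_S$ has rank $k$ over $\mathbb F_p$. Such a set determines every real $x$, because a minor that is nonzero modulo $p$ is nonzero.

Each code below comes with a prime $p=O(n)$, and the master waits for a $p$-decodable set. Let $F(i)$ be the probability that the received set is not $p$-decodable when $i$ uniformly random results are missing. The function $F$ is nondecreasing. If $F(0)=0$, then by [2, Theorem 2] the normalized gap in average execution time is

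$$
\Delta(G)\triangleq n\big(T_{\rm avg}-T_{\rm avg}^{\rm MDS}\big)=\frac{n}{\mu k}\sum_{i=1}^{n-k}\frac{F(i)}{i}. \tag{1}
$$

A family of matrices is *explicit* if a deterministic algorithm constructs it in time polynomial in $n$. Statements about running time assume that the entries of $x$ are integers of absolute value less than $2^L$, where $L\ge1$, and that the nodes compute exactly. This covers fixed-point data. The notation $\tilde O$ hides factors polylogarithmic in $nL$. Constants may depend on $R$ and $\mu$, and $[m]=\{1,\dots,m\}$.

We use the following observation of Odlyzko [13].

> **(O)** A uniformly random vector in $\{0,1\}^m$ lies in a given subspace of $\mathbb F_p^m$ of codimension $h$ with probability at most $2^{-h}$.

Indeed, on such a subspace some $h$ coordinates are determined by the others.

## III. Attaining the Fundamental Limit

Let $p=6d+1$ be a prime with $p\equiv1\pmod{12}$, so that $d$ is even. All computations in Lemmas 1 and 2 are modulo $p$. Define Chebyshev polynomials by

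$$U_0=1,\qquad U_1=y-2,\qquad U_{m+1}=(y-2)U_m-U_{m-1}.$$

Induction on $m$ gives

$$
U_m(u+2+u^{-1})=\frac{u^{m+1}-u^{-m-1}}{u-u^{-1}},\qquad
U_m(y)=\sum_{j=0}^m(-1)^{m-j}\binom{m+j+1}{2j+1}y^j, \tag{2}
$$

and $U_m(4)=m+1$. The construction is based on the polynomial

$$
W(y)\triangleq\frac12+\frac{U_{5d}(y)+U_d(y)}{3}+\frac{y^{3d}}{6}-\frac{(y-4)^{3d}}{3}=\sum_{j=0}^{5d}W_jy^j. \tag{3}
$$

**Lemma 1.** *For every $y\in\mathbb F_p^*$, we have $W(y)\in\{0,1\}$.*

*Proof.* We have $U_{5d}(4)+U_d(4)=6d+2=1$ and $4^{3d}=1$. Hence $W(4)=\frac12+\frac13+\frac16=1$.

Let $y\ne0,4$, and write $y=u+2+u^{-1}$ with $u\in\mathbb F_{p^2}$ and $u\ne\pm1$. The quadratic equation for $u$ has discriminant $y(y-4)$.

Suppose that $y(y-4)$ is not a square. Then $u^p=u^{-1}$, so $u^{5d+1}=u^{-d-1}$, and (2) gives $U_{5d}(y)+U_d(y)=0$. By Euler's criterion, $(y-4)^{3d}=-y^{3d}=\pm1$. Thus $W(y)=(1+y^{3d})/2\in\{0,1\}$.

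Suppose that $y(y-4)$ is a square. Then $u\in\mathbb F_p^*$, and $\psi=u^d$ is a sixth root of unity. Since $u^{5d+1}=u^{1-d}$, (2) gives $U_{5d}(y)+U_d(y)=\psi+\psi^{-1}$. Moreover, $y=(u+1)^2/u$ and $y-4=(u-1)^2/u$, so $y^{3d}=(y-4)^{3d}=\psi^3$. Therefore

$$
W(y)=\frac12+\frac{\psi+\psi^{-1}}3-\frac{\psi^3}{6}.
$$

This equals $1$ when $\psi$ has order $1$ or $6$, and $0$ when $\psi$ has order $2$ or $3$. ∎

The next lemma shows that almost all coefficients of $W$ are nonzero.

**Lemma 2.** *Let $Z=\{j: 0\le j\le5d,\ W_j=0\}$ and $z=|Z|$. Then $Z\subseteq[d]$ and $z=O(p^{2/3})$.*

*Proof.* Since $d$ is even, $(-4)^{3d}=1$ and $W_0=1/2$. Also $3d=-1/2$, so for $0\le j\le 3d$ the coefficient of $y^j$ in $(y-4)^{3d}$ is

$$\binom{-1/2}{j}(-4)^{-j}=16^{-j}\binom{2j}{j}\ne0.$$

For $3d\le j\le5d$, Lucas' theorem gives

$$\binom{5d+j+1}{2j+1}=\binom{j-d}{2j-6d}\ne0.$$

Thus $W_j\neq0$ for $j>3d$, and $W_{3d}=\frac13+\frac16-\frac13\ne0$.

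For $j<3d$ we have $2j+1<p$, so $\binom{5d+j+1}{2j+1}=\binom{j-d}{2j+1}$. If $d<j<3d$, this vanishes. Only the last term of (3) then contributes, and $W_j\ne0$. If $1\le j\le d$, it equals $-\binom{d+j}{2j+1}$, and Pascal's rule gives

$$
3W_j=(-1)^j\binom{d+j}{2j}-16^{-j}\binom{2j}{j}.
$$

Hence $Z=\{j\in[d]:\tau_j=1\}$, where $\tau_j=(-16)^j\binom{d+j}{2j}\big/\binom{2j}{j}$. Using $6d=-1$, we obtain

$$
\frac{\tau_{j+1}}{\tau_j}=\frac{(6j+1)(6j+5)}{(6j+3)^2},\qquad 0\le j<d.
$$

If both $j$ and $j+h$ belong to $Z$, where $1\le h\le d$, then $j$ is a root of

$$
\prod_{i=0}^{h-1}(6X+6i+1)(6X+6i+5)-\prod_{i=0}^{h-1}(6X+6i+3)^2.
$$

This polynomial has degree less than $2h$. It is nonzero, because its value at $X=-1/2$ is $\prod_{i<h}(6i-2)(6i+2)\ne0$. So at most $2h$ gaps between consecutive elements of $Z$ have length $h$. At most $d/h_0$ gaps are longer than $h_0$, whence $z\le1+d/h_0+h_0(h_0+1)$. Take $h_0=\lceil d^{1/3}\rceil$. ∎

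To supply the missing coefficients, we use

$$V(y)\triangleq\frac{1+(y-1)^{3d}}{2}=\sum_jV_jy^j.$$

By Euler's criterion, $V(y)\in\{0,1\}$ for $y\ne1$. Also $V_j\ne0$ for $j\in[3d]$. Let $g$ be a primitive root modulo $p$, and put $k=5d+1$. Let $\phi_1,\dots,\phi_k$ be the polynomials

$$
W(g^iy)\quad(0\le i<k-z),\qquad V(g^iy)\quad(0\le i<z).
$$

For $k\le n\le p-1-z$, define the $k\times n$ matrix $H$ by

$$
H_{ij}=\phi_i(g^j),\qquad j\in[n]. \tag{4}
$$

**Theorem 3 (Explicit Binary MDS Codes).** *Let $p\equiv1\pmod{12}$ be prime, let $k=(5p+1)/6$, and let $k\le n\le p-1-z$, where $z=O(p^{2/3})$ is as in Lemma 2. The matrix $H$ has entries in $\{0,1\}$, and every set of $k$ columns is $p$-decodable. In particular, $H$ is MDS over the reals.*

*Proof.* The entries that come from $W$ are binary by Lemma 1. The other entries are $V(g^{i+j})$ with $1\le i+j\le p-2$, and these are also binary.

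We claim that the $\phi_i$ form a basis of the polynomials of degree less than $k$. Let $f=\sum_ix_i\phi_i$. Collect the first $k-z$ of the $x_i$ as the coefficients of a polynomial $A$, and the last $z$ as those of a polynomial $A'$. The coefficient of $y^j$ in $f$ is

$$
f_j=W_jA(g^j)+V_jA'(g^j),\qquad 0\le j<k. \tag{5}
$$

The points $g^j$ are distinct. For $j\in Z$ we have $W_j=0$ and $V_j\ne0$, so these $z$ equations determine $A'$ by interpolation. The other $k-z$ equations then determine $A$. This proves the claim.

Consequently, $H$ generates a Reed–Solomon code of dimension $k$ over $\mathbb F_p$, and all its $k\times k$ minors are nonzero modulo $p$. ∎

For example, take $p=37$ and $g=2$. Then $(\tau_1,\dots,\tau_6)=(17,2,24,19,36,27)$, so $Z$ is empty. Any $31$ consecutive cyclic shifts of

$$
101000\;100000\;100111\;111010\;101110\;010011
$$

generate a $(36,31)$ MDS code over the reals.

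**Corollary 4 (Zero Gap).** *For every $R\in[5/6,1)$ and all large $n$, there is an explicit binary $(n,k)$ code with $k=(R+o(1))n$ and $\Delta=0$.*

*Proof.* By the prime number theorem for arithmetic progressions, the least prime $p\equiv1\pmod{12}$ with $p-1-z\ge 6Rn/5$ equals $(6R/5+o(1))n$. The prime, a primitive root, and $H$ can be found in polynomial time. Apply Theorem 3 and (1). ∎

**Remark 1.** The asymptotically optimal rate $R^*$ in [2, Remark 4] satisfies $\mu=\ln(1-R^*)+R^*/(1-R^*)$. Thus Corollary 4 covers $R^*$ whenever $\mu\ge5-\ln6\approx3.21$. The MDS property itself holds for every straggler pattern and does not depend on the run-time distribution.

**Remark 2.** Corollary 4 cannot hold at all rates. By Plotkin's averaging argument, some two rows of a binary $k\times n$ matrix agree in at least $n(k-2)/(2k-2)$ columns. In an MDS matrix they agree in fewer than $k$ columns, so $k\ge(1/2-o(1))n$. At low rates one must therefore make use of the randomness of the stragglers.

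## IV. Practical Codes and Their Performance

In this section, we first decode the codes of Theorem 3 and then extend them to lower rates. We use the standard facts that multiplication of integers and integer polynomials, and multipoint evaluation and interpolation over $\mathbb F_p$, take quasi-linear time [14].

### A. MDS-Coded Distributed Computation

The following lemma is a divide-and-conquer form of Dixon's $p$-adic lifting [15].

**Lemma 5.** *Let $G$ be a binary $k\times n$ matrix and let $p=O(n)$ be prime. Fix a received set $S$ and a set $E\subseteq S$ of faulty positions. Suppose that:*

1. *for every $L'$, multiplying a vector of $L'$-bit integers by $G$ takes $\tilde O(nL')$ bit operations;*
2. *an algorithm recovers every $x\in\mathbb F_p^k$ in $\tilde O(n)$ bit operations from any word in $\mathbb F_p^S$ that agrees with $xG$ on $S\setminus E$.*

*Then an integer vector $x$ can be recovered from its results in $\tilde O(nL)$ bit operations. The faulty results may be arbitrary integers of $O(L+\log n)$ bits.*

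*Proof.* Let $c$ be the received word and $m$ a power of two. We compute $x\bmod p^m$ from $c\bmod p^m$. For $m=1$, use the given algorithm. Otherwise, first compute $x'=x\bmod p^{m/2}$ recursively. Then form

$$
c'=\Big\lfloor\big((c-x'G_S)\bmod p^m\big)\big/p^{m/2}\Big\rfloor.
$$

On $S\setminus E$, this word agrees modulo $p^{m/2}$ with the encoding of $x''=(x-x')/p^{m/2}$. A second recursive call returns $x''\bmod p^{m/2}$.

The cost satisfies $C(m)=2C(m/2)+\tilde O(nm)$, so $C(m)=\tilde O(nm)$. Take the least such $m$ with $p^m>2^{L+1}$. ∎

**Theorem 6 (Quasi-Linear Decoding).** *On integer data, the codes of Theorem 3 can be encoded in $\tilde O(nL)$ bit operations. They can be decoded in $\tilde O(nL)$ bit operations from any $s$ stragglers and any $e$ faulty results as in Lemma 5, provided that $s+2e\le n-k$.*

*Proof.* The matrix $H$ consists of two Hankel blocks, so multiplication by $H$ amounts to two convolutions.

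Modulo $p$, the received word is a Reed–Solomon codeword of length $n-s$ with at most $e$ errors. Gao's algorithm [16] corrects up to $(n-s-k)/2$ errors in $\tilde O(n)$ field operations and returns $f=\sum_i x_i\phi_i$. By (5), two interpolations and one multipoint evaluation then give $x\bmod p$. Apply Lemma 5. ∎

### B. Product-Coded Distributed Computation

Fix $R\in(0,5/6)$, and set

$$
b=\lceil C\ln n\rceil,\qquad \ell=\lfloor 6Rb/5\rfloor,\qquad N=\lceil n/b\rceil,\qquad t=2\ell^4,
$$

where $C=C(R)$ is a large constant chosen in the proof of Theorem 10. Let $H$ be the $K\times N$ matrix of Corollary 4 with $K=(5/6+o(1))N$, and let $p$ be its prime. From now on, all ranks are over $\mathbb F_p$.

#### 1) Encoding Procedure

We need a small binary matrix whose ranks are essentially as good as those of a random matrix over $\mathbb F_2$.

**Lemma 7.** *One can construct deterministically, in time $2^{O(b)}$, a matrix $B\in\{0,1\}^{\ell\times b}$ with the following property. For all $m\le b$ and $\rho<\min(m,\ell)$, the fraction of $m$-subsets of its columns that have rank at most $\rho$ is at most*

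$$
4b^2\,2^{-(m-\rho)(\ell-\rho)}. \tag{6}
$$

*Proof.* We use the method of conditional expectations. Consider the Markov chain on $\{0,\dots,\ell\}$ that stays at $a$ with probability $2^{a-\ell}$ and otherwise moves to $a+1$. Let $\pi(m,\rho\mid a)$ be the probability that it is at most $\rho$ after $m$ steps from $a$. This probability is nonincreasing in $a$.

Started at $0$, the chain is the rank of a growing list of uniform vectors in $\mathbb F_2^\ell$. There are at most $4\cdot2^{\rho(\ell-\rho)}$ subspaces of dimension $\rho$, so

$$\pi(m,\rho\mid0)\le4\cdot2^{-(m-\rho)(\ell-\rho)}.$$

After choosing $w$ columns, define

$$
Q_w=\sum_{T\subseteq[b]}\ \sum_{\rho<\min(|T|,\ell)}\frac{2^{(|T|-\rho)(\ell-\rho)}}{\binom b{|T|}}\;\pi\big(|T\setminus[w]|,\rho\ \big|\ \operatorname{rank}B_{T\cap[w]}\big).
$$

Then $Q_0\le4b^2$. By (O) and the monotonicity of $\pi$, the average of $Q_{w+1}$ over all $2^\ell$ choices of the next column is at most $Q_w$. Choose a column that minimizes $Q_{w+1}$. At the end $Q_b\le4b^2$, which implies (6). ∎

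Let $G$ consist of the first $n$ columns of $H\otimes B$. This matrix is binary and explicit, and its dimension is

$$k=\ell K=(R+o(1))n.$$

The nodes form $N$ groups, all of size $b$ except possibly the last. Modulo $p$, a message is a vector $f=(f_1,\dots,f_\ell)$ of polynomials of degree less than $K$. Node $w$ of group $j$ returns

$$
\sum_{a=1}^\ell B_{aw}f_a(g^j). \tag{7}
$$

We also consider a matrix $G^+$ obtained by appending $t$ binary rows to $G$. Multiplication by either matrix takes $\ell$ multiplications by $H$ and $O(n(\ell+t))$ further additions. Its cost is therefore $\tilde O(nL)$.

#### 2) Decoding Procedure

We use the following consequence of the interpolation-basis algorithm of Jeannerod, Neiger, Schost, and Villard [17].

> **(I)** Suppose we are given $\sigma\ge m$ points $y_i\in\mathbb F_p$, with repetitions allowed, vectors $v_i\in\mathbb F_p^m$, and $m$ degree bounds. In $\tilde O(m^2\sigma)$ field operations, one can find a nonzero $f\in\mathbb F_p[y]^m$ that obeys the degree bounds and satisfies $\langle v_i,f(y_i)\rangle=0$ for all $i$, or determine that none exists.

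Such an $f$ is a row of least shifted degree in a shifted minimal interpolation basis.

**Proposition 8.** *For both $G$ and $G^+$, one can test whether $S$ is $p$-decodable in $\tilde O(n)$ bit operations. If it is, an integer message can be recovered from the correct results in $S$ in $\tilde O(nL)$ bit operations.*

*Proof.* Treat the message symbols of any appended rows as additional polynomials of degree zero. A set fails to be $p$-decodable exactly when some nonzero message has zero results on it. By (7), this is an instance of (I) with $m=O(\log^4n)$.

To decode the results $c$, introduce one more unknown constant $v$, and require the result of each node $i\in S$ to equal $vc_i$. If $S$ is $p$-decodable, the solutions are exactly the multiples of the true message paired with $v=1$. Thus (I) finds $f$ and the appended symbols. Applying (5) to each $f_a$ gives the message modulo $p$. Now apply Lemma 5 with $E=\varnothing$. ∎

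#### 3) Performance Characterization

The first step is to show that, within one group, every proper subcode receives more than its proportional share of independent equations on average. For a subspace $D\subseteq\mathbb F_p^\ell$ and $S\subseteq[b]$, write

$$\operatorname{rk}(D,S)=\dim\{vB_S:v\in D\}.$$

**Lemma 9.** *Let $S\subseteq[b]$ contain each index independently with probability $r=R+o(1)$, and put $\theta=rb/\ell=5/6+o(1)$. There is $c=c(R)\in(0,1)$ such that, for large $b$:*

1. *the columns of $B_S$ are independent with probability at least $1-2^{-cb}$;*
2. *every subspace $D$ of dimension $j\in[\ell-1]$ satisfies $\mathbb E\operatorname{rk}(D,S)\ge\theta j+c$.*

*Proof.* By Chernoff's bound, $|S|\le0.9\ell$ except with probability $2^{-\Omega(b)}$. Part 1 then follows from (6) with $\rho=m-1$.

For part 2, draw the columns in uniformly random order, and let $S$ consist of the first $|S|$ of them, with $|S|$ independent of the order. Let $D_s$ be the subspace of $D$ that annihilates the first $s$ columns. Call a draw *wasted* if it does not shrink this subspace, and let $X_s$ count the wasted draws up to time $s$. Put $q=\ell-j$. Then $\dim D_s=j-s+X_s$. The set $T_s$ of all columns annihilated by $D_s$ contains the $s$ columns already drawn, and

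$$
\operatorname{rank}B_{T_s}\le\ell-\dim D_s=q+s-X_s. \tag{8}
$$

*Case 1: $j\le b^{2/3}$.* Every nonzero word $vB$ has weight greater than $b^{3/4}$. Otherwise, some set of $b-\lceil b^{3/4}\rceil$ columns would have rank less than $\ell$. There are only $2^{o(b)}$ sets of that size, while (6) bounds the fraction of such sets by $2^{-\Omega(b)}$.

As long as $D_s\ne0$, the next draw therefore shrinks $D_s$ with probability at least $b^{-1/4}$. The expected time until $D_s=0$ is at most $jb^{1/4}=o(b)$. By Markov's inequality, $\mathbb E\operatorname{rk}(D,S)=(1-o(1))j$, which exceeds $\theta j+1/7$.

The other two cases use an urn comparison. Suppose that, until some stopping time, $T_s$ contains at most $q+u-X_s$ undrawn columns. Let $Y_s$ count the marked balls in $s$ draws without replacement from $b$ balls, of which $q+u$ are marked. Whenever $X_s=Y_s$, the process $X$ is no more likely to increase than $Y$. The two can thus be coupled so that $X_s\le Y_s$ up to the stopping time. Moreover,

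$$
|S|-Y_{|S|}\sim\operatorname{Bin}(b-q-u,r),\qquad r(b-q-u)=\theta j+(\theta-r)q-ru. \tag{9}
$$

Here $\theta-r\to5/6-R>0$.

*Case 2: $q\le b^{2/3}$.* Stop when $s>0.9\ell$, or when the drawn columns together with some $q+1$ others are dependent. There are $2^{o(b)}$ choices of $s$ and of these other columns. By (6), the probability of stopping before time $|S|$ is $2^{-\Omega(b)}$.

Before stopping, (8) allows at most $q-X_s$ undrawn columns in $T_s$. The comparison with $u=0$ gives

$$\mathbb E\operatorname{rk}(D,S)\ge\theta j+(\theta-r)q-o(1).$$

*Case 3: $j,q>b^{2/3}$.* Put $u=\lceil2\sqrt b\rceil$. For $\rho\le\ell-u$ and $m\ge\rho+u$, the bound (6) is less than $2^{-b}$. So every set of columns of rank $\rho\le\ell-u$ has fewer than $\rho+u$ elements.

Stop when $\dim D_s<u$. Before stopping, (8) allows at most $q+u-X_s$ undrawn columns in $T_s$. Hence

$$\operatorname{rk}(D,S)\ge\min\big(j-u,\ |S|-Y_{|S|}\big).$$

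The binomial variable in (9) has standard deviation at most $\sqrt b$. Therefore

$$
\mathbb E\operatorname{rk}(D,S)-\theta j\ge\min\big((1-\theta)j,\ (\theta-r)q\big)-O(\sqrt b),
$$

which tends to infinity. ∎

The next theorem turns this advantage within one group into a restoring force across all groups. The basis update in its proof is the classical one for rational interpolation [18], and the drift estimate follows Hajek [19].

**Theorem 10 (Explicit Codes with Polylogarithmic Overhead).** *Fix $R\in(0,5/6)$, let $n$ be large, and let $k+t\le m\le k+2t$. With probability at least $1-n^{-3}$, a uniformly random set $S$ of $m$ nodes has both of the following properties:*

1. *$S$ is $p$-decodable for $G$;*
2. *in each group, the received columns of $B$ are independent.*

*Consequently, $\Delta(G)=O(\log^4n/n)$.*

*Proof.* First include each node independently with probability $r=m/n$. Let $S_i\subseteq[b]$ be the received set of group $i$. Let $\mathcal M_i$ be the $\mathbb F_p[y]$-module of vectors $f\in\mathbb F_p[y]^\ell$, of any degree, for which (7) vanishes at all received nodes of the first $i$ groups. It suffices to show that $\mathcal M_{N-1}$ has no nonzero element of degree less than $K$.

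*Updating a basis.* We maintain a basis $P_1,\dots,P_\ell$ of $\mathcal M_i$, sorted by degrees $\delta_1\le\dots\le\delta_\ell$, with two properties:

- its leading coefficient vectors are independent;
- its values at each unprocessed point $g^{i'}$, $i'>i$, are independent.

The first property implies that every nonzero element of $\mathcal M_i$ has degree at least $\delta_1$. For $i=0$, take the unit vectors.

To process group $i$, form the vectors $\eta_a=P_a(g^i)B_{S_i}$. Call $a$ a *pivot* if $\eta_a$ is outside the span of $\eta_1,\dots,\eta_{a-1}$. From each non-pivot $P_a$, subtract a constant combination of earlier pivot vectors so that $\eta_a$ becomes zero. This preserves the degrees and both properties.

A polynomial combination of the $P_a$ now satisfies the new constraints exactly when its pivot coefficients vanish at $g^i$. Multiplying each pivot vector by $y-g^i$ therefore gives a basis of $\mathcal M_i$ with both properties.

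Let $\xi_a$ indicate that $a$ is a pivot. The degree $\delta_a$ increases by $\xi_a$, and

$$
\rho_j\triangleq\sum_{a\le j}\xi_a=\operatorname{rk}\big(\operatorname{span}(P_1(g^i),\dots,P_j(g^i)),\,S_i\big).
$$

The subspace here has dimension $j$ and is determined by the earlier groups. Condition on those groups. Since $\mathbb E\rho_\ell\le rb=\theta\ell$, Lemma 9 gives

$$
\mathbb E\Big[\frac j\ell\rho_\ell-\rho_j\Big]\le-c,\qquad 1\le j<\ell. \tag{10}
$$

*The degrees stay balanced.* Let $\bar\delta$ be the average degree, let $e_a=\delta_a-\bar\delta$, and let $\Psi=\|e\|_2$. Write $\Psi'$ for its value after the update. Summation by parts and (10) give

$$
\mathbb E\sum_ae_a\xi_a=\sum_{j=1}^{\ell-1}(e_{j+1}-e_j)\,\mathbb E\Big[\frac j\ell\rho_\ell-\rho_j\Big]\le-c(e_\ell-e_1)\le-\frac{c\Psi}{\sqrt\ell}.
$$

Hence

$$\mathbb E\Psi'^2\le\Psi^2-\frac{2c\Psi}{\sqrt\ell}+\ell,\qquad |\Psi'-\Psi|\le\sqrt\ell.$$

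We have $\Psi'-\Psi\le(\Psi'^2-\Psi^2)/(2\Psi)$. It follows that $\mathbb E[\Psi'-\Psi]\le-c/(2\sqrt\ell)$ whenever $\Psi\ge\ell^{3/2}/c$.

Put $\lambda=c/(2\ell^{3/2})$. In this range of $\Psi$, the inequality $\exp(v)\le1+v+v^2$ for $|v|\le1$ gives

$$\mathbb E\exp(\lambda\Psi')\le\exp(\lambda\Psi).$$

For smaller $\Psi$, we have $\exp(\lambda\Psi')\le3$. Thus, after $N-1$ groups, the unconditional expectation of $\exp(\lambda\Psi)$ is at most $3N$. Therefore

$$
\Pr(\Psi>\ell^3)\le3N\exp(-c\ell^{3/2}/2)=n^{-\omega(1)}. \tag{11}
$$

*Completing the proof.* By Lemma 9, property 2 fails with probability at most $N2^{-cb}$. The bound also applies to a shorter last group. Choose $C$ so that this probability is at most $n^{-5}$.

The event $|S|=m$ has probability at least $1/(n+1)$. Conditioned on it, $S$ is a uniform $m$-set. With conditional probability at least $1-n^{-3}$, property 2 holds and $\Psi\le\ell^3$.

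On this event, each processed group $i$ contributes exactly $|S_i|$ pivots, so $\sum_a\delta_a\ge m-b$. Hence

$$
\delta_1\ge\frac{m-b}{\ell}-\ell^3\ge K+\ell^3-\frac b\ell\ge K,
$$

which proves property 1.

In particular, $F(0)=0$ and $F(i)\le n^{-3}$ for $i\le n-k-t$. Bounding the other $t$ values of $F$ by one in (1) gives $\Delta(G)=O(t/n)$. ∎

The remaining overhead can be used to carry $t$ additional tasks.

**Corollary 11 (Vanishing Overhead).** *Fix $R\in(0,5/6)$. Let $G^+$ be obtained by appending $t$ independent uniform binary rows to $G$, and put $k^+=k+t$. With probability $1-o(1)$ over these rows, the first $k^+$ results are $p$-decodable with probability $1-n^{-1/2+o(1)}$, and*

$$
\Delta(G^+)\le n^{-3/2+o(1)}.
$$

*Proof.* Fix a set $S$ of size $k^+$ with the two properties of Theorem 10. Let $v\ne0$ satisfy $G_Sv=0$, and let $v^{(i)}$ be its part in group $i$. Writing $H_i$ for column $i$ of $H$, we have

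$$\sum_iH_i\otimes B_{S_i}v^{(i)}=0.$$

By property 2, $B_{S_i}v^{(i)}\ne0$ whenever $v^{(i)}\ne0$. Any $K$ columns of $H$ are independent, so $v$ has more than $K$ nonzero entries.

For a uniform binary row $\gamma$, Fourier inversion and Hölder's inequality give the standard bound

$$
\Pr(\langle\gamma,v\rangle=0)\le\frac1p\sum_{a\in\mathbb F_p}|\cos(\pi a/p)|^K\le\frac1p+\int_{-1/2}^{1/2}e^{-\pi^2Kw^2/2}\,dw\le\frac1p+\frac1{\sqrt K}.
$$

Append the rows one at a time. At each step, choose a nonzero kernel vector $v$ of the current matrix restricted to $S$. The new row raises the rank unless it is orthogonal to $v$. Thus $G^+_S$ is singular with probability at most

$$t\big(1/p+K^{-1/2}\big)=n^{-1/2+o(1)}.$$

Next let $h=\lceil3\log_2n\rceil\le t$, and fix a set $S$ of size $k^++h$ that is $p$-decodable for $G$. By (O), the $i$-th appended row fails to raise the rank with probability at most $2^{-(t+h-i+1)}$. These probabilities sum to at most $2^{-h}$.

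Combining both estimates with Theorem 10, the failure probabilities of $G^+$ satisfy

$$
\mathbb EF(n-k^+)\le n^{-1/2+o(1)},\qquad \mathbb EF(n-k^+-h)\le2n^{-3}.
$$

By Markov's inequality, with probability $1-o(1)$ over the rows,

$$F(n-k^+)\le n^{-1/2+o(1)}\qquad\text{and}\qquad F(n-k^+-h)\le n^{-2}.$$

The second bound implies $F(0)=0$. Monotonicity of $F$ and (1) now give

$$
\Delta(G^+)=O\big(h\,n^{-3/2+o(1)}+n^{-2}\log n\big)=n^{-3/2+o(1)}.\qquad∎
$$

**Remark 3.** The gap in Corollary 11 is smaller than the $\Omega(1/n)$ lower bound of [2, Theorem 7]. There is no conflict, since that bound concerns random codes with rank measured over $\mathbb F_2$. Dense random binary matrices have a still smaller gap over the reals by [12], but no quasi-linear decoder is known for them.

## V. Conclusion

We constructed a Reed–Solomon code over a prime field that has a binary generator matrix. Read over the reals, this matrix gives explicit MDS codes at rates from $5/6$ upward. Its Kronecker product with a small matrix gives explicit codes with polylogarithmic overhead for random stragglers at every lower rate. In both cases the algebraic structure modulo $p$ yields quasi-linear decoding of exact integer data.

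Two questions remain open. First, we do not obtain explicit binary MDS codes at rates between $1/2$ and $5/6$. Second, although our rank guarantees hold for all real data, we prove no bound on condition numbers, and the fast decoders do not tolerate rounding errors at the nodes. It would be valuable to obtain the same overhead and running time in floating-point arithmetic.
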